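# Importance sampling at the Monte Carlo rate with infinite-variance weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** When importance weights have infinite variance, the weighted mean of $S$ draws can converge far more slowly than $S^{-1/2}$, and its usual standard error loses its justification. Post-stratified importance sampling responds by modeling a one-dimensional integrand, but no rate or coverage guarantee is known for the fitted estimator. We prove that one-dimensional modeling can remove the loss in rate completely. For holonomic targets and integrands, a class that includes Gaussian, Student-$t$, probit, mixture and normal hierarchical models, the Laplace transform of the poststratified integrand satisfies a linear differential equation. We construct a single estimator that learns this equation from the draws and solves it for the target expectation. The estimator is asymptotically normal at rate $S^{-1/2}$ and has a consistent standard error, even when the weights have no moment of order above one. It is not told the model, the dimension or the tail index. When the weight or its logarithm is semialgebraic, it uses only the weights and the integrand values. We also obtain finite-sample confidence intervals over equations of bounded complexity, and show that smoothness cannot replace the algebraic assumption, even if scores of every order are observed.

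**Keywords:** heavy tails, holonomic functions, importance sampling, poststratification, uncertainty quantification

## 1. Introduction

*The task.* Let $p$ and $q$ be possibly unnormalized densities on $\mathbb R^d$, with $q>0$ wherever $p>0$, and let $w=p/q$. Independent draws $\theta_1,\dots,\theta_S$ from $q$ give weights $w_s=w(\theta_s)$ and values $h_s=h(\theta_s)$. We want to estimate
$$
\mu=\mathbb E_p[h]=\frac{\mathbb E_q[wh]}{\mathbb E_q[w]} \tag{1}
$$
and report its Monte Carlo error. The proposal is fixed, as it is when posterior draws are reused for cross-validation or a variational approximation is corrected by weighting.

*What heavy tails cost.* The weights have tail index $k$ if $\Pr_q(w>x)=x^{-1/k}\ell(x)$ with $\ell$ slowly varying. For $1/2<k<1$, their sample mean has a stable limit and an error of order $S^{-(1-k)}$, up to a slowly varying factor. At $k=1$ the error can decay logarithmically.

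Truncation and Pareto smoothing stabilize the estimate (Ionides, 2008; Orenstein, 2022; Vehtari et al., 2024). Under moment assumptions alone, however, no estimator improves the exponent (Devroye et al., 2016; Block and Shetty, 2026). Fitted Pareto tails and subsampling give confidence intervals, but these shrink more slowly than $S^{-1/2}$ (Peng, 2001; Romano and Wolf, 1999).

*What poststratification leaves open.* Yao and Tikhonov (2026) write
$$
\mu=\int_0^\infty m(w)\,p_w(w)\,dw, \tag{2}
$$
where $m(w)$ is the conditional mean of $h$ given the weight and $p_w$ is the density of the weight under the target. Their post-stratified importance sampling (PIS) fits $m$ by Gaussian process regression. It fits the weight density with a Pareto tail, using score information. They prove consistency and quantify the gain when both functions are known. They give no rate when the functions are estimated, and they point out that their credible intervals have no frequentist guarantee.

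This leaves the question that motivates their approach: can a one-dimensional model, fitted to the same draws, restore both the Monte Carlo rate and valid error bars?

*Outline of the method and results.* We show that it can, for a large class of statistical models. Choose a scalar stratifier $T(\theta)\ge0$ with $w\le Ce^{T}$, such as $T=(\log w)_+$, and consider the damped expectation
$$
F(t)=\mathbb E_q[wh\,e^{-tT}].
$$
Near $t=1$ it has a finite-variance estimate, and its value at $t=0$ is the numerator of (1). Analytic continuation from noisy values is normally ill-posed. Here $F$ satisfies an unknown linear differential equation with polynomial coefficients, and we prove that learning the equation makes the continuation well-posed.

1. **Rate and coverage.** Suppose $p$ and $h$ are holonomic, $T$ is semialgebraic and $\mathbb E_p[h^2]<\infty$. One estimator, computed from the triples $(T_s,w_s,h_s)$, obeys a central limit theorem at rate $S^{-1/2}$ on every such problem, with a consistent standard error (Theorem 2 and Corollary 1). The only restriction on the proposal is $w\le Ce^T$.
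2. **Finite samples.** Over equations of bounded complexity, and away from $k=1$, the rate $S^{-1/2}$ is attained uniformly, with intervals valid at every $S$ (Theorem 3).
3. **The role of the assumption.** For targets that are only smooth and log-concave, no estimator beats the exponent $1-k$, even with all derivatives of $p$ at the draws (Theorem 4).

### 1.1. Background on semialgebraic and holonomic functions

Let $\mathbb R(\theta)$ be the field of rational functions on $\mathbb R^d$. Let $\mathcal A$ be the set of functions that are smooth outside the zero set of some nonzero polynomial, identified when they agree almost everywhere. It is an algebra over $\mathbb R(\theta)$. Derivatives are taken pointwise, outside the exceptional set.

A function $u$ is *semialgebraic* if its graph is a finite union of sets defined by polynomial equalities and inequalities. Rational functions, roots, absolute values, maxima and indicators of polynomial inequalities are examples, as are their compositions. A function defined on a semialgebraic subset is extended by zero.

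A semialgebraic $u$ belongs to $\mathcal A$ and is a root of a squarefree polynomial $\Pi$ with coefficients in $\mathbb R(\theta)$ (Bochnak et al., 1998, Chapter 2). Hence $\mathbb R(\theta)[u]$ is finite-dimensional over $\mathbb R(\theta)$. It contains $1/\Pi'(u)$ by Bézout's identity, so implicit differentiation shows that it contains every $\partial_i u$.

We call $g\in\mathcal A$ *holonomic* if its partial derivatives of all orders span a finite-dimensional space over $\mathbb R(\theta)$. Another name is piecewise D-finite. The class is closed under sums and products. For semialgebraic $u$ it contains
$$
u,\qquad e^{u},\qquad \Phi(u),\qquad\text{and, if } u>0,\quad u^{c}\ \ (c\in\mathbb R)\ \text{ and }\ \log u,
$$
where $\Phi$ is the normal distribution function. These facts follow from the product and chain rules. Discontinuities and truncated supports are allowed.

## 2. Proposed method

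We estimate the numerator and denominator of (1) separately. Each has the form $I=\mathbb E_q[Y]$, with $Y=wh$ or $Y=w$. Write $\bar q$ for the normalized proposal density.

**Assumption 1.** *The function $g=Y\bar q$ is holonomic and integrable, the stratifier $T\ge0$ is semialgebraic, and $\mathbb E_q[Y^2e^{-T}]<\infty$.*

For $Y=wh$, the function $g$ is a constant multiple of $ph$, so the proposal need not be holonomic. The moment condition follows from $w\le Ce^T$ and $\mathbb E_p[h^2]<\infty$. The method sees only the pairs $(T_s,Y_s)$.

### 2.1. An exact model for the poststratified integrand

Define
$$
F(t)=\mathbb E_q[Ye^{-tT}]=\int g(\theta)e^{-tT(\theta)}\,d\theta,
\qquad
\hat F(t)=\frac1S\sum_{s=1}^S Y_se^{-tT_s}.
$$
The function $F$ is holomorphic for $\operatorname{Re}t>0$ and continuous for $\operatorname{Re}t\ge0$, and $F(0)=I$. When $T=w$ and $Y=wh$, it is proportional to the Laplace transform of the integrand in (2).

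**Theorem 1.** *If $g$ is holonomic and integrable and $T\ge0$ is semialgebraic, then there are polynomials $P_0,\dots,P_r$, not all zero, such that*
$$
\sum_{j=0}^rP_j(t)F^{(j)}(t)=0,\qquad \operatorname{Re}t>0. \tag{3}
$$

This is a form of the classical principle that integration preserves holonomicity (Bernstein, 1972; Oaku, 2013). We include a proof because we need it with no boundary or decay condition beyond integrability.

### 2.2. Learning the equation

We approach $t=0$ along a complex ray, which avoids the other singularities of (3). Draw $\omega$ uniformly from $(-1,1)$, independently of the data, and set
$$
\zeta=1+\mathrm i\omega,\qquad \phi(x)=F(\zeta e^{-x}).
$$
Then $I=\lim_{x\to\infty}\phi(x)$. The Taylor coefficients of $\phi$ at zero and their estimates are
$$
c_n=\mathbb E_q[Yf_n(T)],\qquad
\hat c_n=\frac1S\sum_{s=1}^SY_sf_n(T_s),\qquad
f_n(T)=\frac1{n!}\,\partial_x^n\exp(-\zeta e^{-x}T)\Big|_{x=0}.
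$$
Each $f_n(T)$ is $e^{-\zeta T}$ times a polynomial of degree $n$.

A *template* is a finite nonempty set $A$ of integer pairs $(l,j)$ with $l\ge0$ and $j\ge1$. A vector $a\in\mathbb C^A$ defines the operator
$$
M_a=\sum_{(l,j)\in A}a_{lj}\,e^{-lx}\partial_x^j ,
$$
which annihilates constants. Fix a list of all templates in which each comes after its proper subsets. For example, number the pairs and read each template as a binary expansion.

Let $H_{A,N}(c)$ be the $N\times|A|$ matrix whose column $(l,j)$ holds the first $N$ Taylor coefficients of $e^{-lx}\partial_x^j\sum_nc_nx^n$. Then $M_a\phi=0$ exactly when $H_{A,N}(c)a=0$ for every $N$. We select the first template whose empirical matrix is nearly singular, and fit $a$ by its smallest singular vector.

### 2.3. Removing the damping

The fitted equation cannot simply be integrated to $x=\infty$. It may have growing solutions, and any noise in the initial values would excite them. We instead fit the initial values by a constant plus a decaying solution.

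Let $r$ be the largest $j$ in $A$. For the following definitions, multiply $M_a$ by a power of $e^x$ so that the least $l$ in $A$ is zero. Let $\nu$ be the largest convex nondecreasing function on $[0,r]$ with $\nu(j)\le l$ for all $(l,j)\in A$. Its graph is the *Newton polygon*. Put $\nu_j=\nu(j)$ and $\kappa_j=\nu_j-\nu_{j-1}$, so that
$$
\nu_0=0,\qquad 0=\kappa_1\le\dots\le\kappa_r .
$$
Suppose all coordinates of $a$ are nonzero, and set $a_{lj}=0$ off $A$. Each maximal edge of the polygon, lying over an interval $[j_1,j_2]$, defines roots $\xi_j$ by
$$
\sum_{m=j_1}^{j_2}a_{\nu_m,m}\,z^{m-j_1}=a_{\nu_{j_2},j_2}\prod_{j=j_1+1}^{j_2}(z-\xi_j). \tag{4}
$$
Both ends of an edge of positive slope correspond to elements of $A$, so $\xi_j\ne0$ when $\kappa_j>0$.

Call $a$ *regular* if three conditions hold:

- all its coordinates are nonzero;
- the coefficient of $\partial_x^r$ in $M_a$ has no zero on $[0,\infty)$;
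- $\operatorname{Re}\xi_j\ne0$ whenever $\kappa_j>0$.

The *initial vector* of a solution of $M_ay=0$ consists of its first $r$ Taylor coefficients at zero. For regular $a$ and $\delta>0$, let $\mathcal V_\delta(a)\subset\mathbb C^r$ be the space of initial vectors of the solutions satisfying
$$
y^{(j)}(x)=O\big(e^{(\nu_j-\delta)x}\big),\qquad 0\le j\le r,\quad x\to\infty .
$$
The constant solution $1$ has initial vector $\mathbf e=(1,0,\dots,0)$, and $\mathbf e\notin\mathcal V_\delta(a)$.

Fix integers $N_S\to\infty$ with $N_S=o(\log S)$.

> **Algorithm 1: Holonomic poststratification**
>
> **Input:** pairs $(T_s,Y_s)$, $s=1,\dots,S$. **Output:** an estimate $\hat I$ of $\mathbb E_q[Y]$.
>
> 1. Let $\hat A$ be the first template with $\min_{|a|=1}|H_{A,N_S}(\hat c)a|\le S^{-1/4}$.
> 2. Let $\hat N$ be the least $N\in\{1,\dots,N_S\}$ for which $H_{\hat A,N}(\hat c)$ has at least $|\hat A|-1$ singular values above $S^{-1/4}$.
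> 3. Let $\hat a$ minimize $|H_{\hat A,\hat N}(\hat c)a|$ over $|a|=1$.
> 4. With $\delta=1/\log S$, let $\hat z\in\mathbb C$ minimize the Euclidean distance from $(\hat c_0,\dots,\hat c_{r-1})-z\mathbf e$ to $\mathcal V_\delta(\hat a)$.
> 5. Return $\hat I=\operatorname{Re}\hat z$. If $\hat N$ does not exist or $\hat a$ is not regular, return the sample mean of $Y$.

Step 1 terminates because every template with more than $N_S$ elements passes. Once the moments are formed, the work consists of singular value decompositions and one scalar differential equation. The algorithm needs neither a formula for $p$ nor any of its derivatives.

### 2.4. Uncertainty quantification

Hold $\hat A$, $\hat N$ and $\delta$ fixed, and differentiate the output with respect to the real and imaginary parts of $\hat c$. Write this derivative as $v\mapsto\operatorname{Re}\sum_n\hat\gamma_nv_n$ and define
$$
\hat K(T)=\operatorname{Re}\sum_n\hat\gamma_nf_n(T).
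$$
Set $\hat K=1$ if the algorithm returns the sample mean or the derivative does not exist. We will show that $\hat I$ is the average of $Y_s\hat K(T_s)$, so $\hat K$ is a learned correction to the weights.

Use subscripts $h$ and $1$ for the runs with $Y=wh$ and $Y=w$, both with the same $\omega$. Our estimates of $\mu$ and of the asymptotic variance are
$$
\hat\mu=\frac{\hat I_h}{\hat I_1},\qquad
\hat\sigma^2=\frac1{S\hat I_1^{\,2}}\sum_{s=1}^Sw_s^2\big\{h_s\hat K_h(T_s)-\hat\mu\hat K_1(T_s)\big\}^2. \tag{5}
$$
With both corrections equal to one, these are the usual self-normalized formulas.

## 3. Theoretical analysis

### 3.1. Asymptotic normality

The main analytic difficulty is the endpoint. The point $t=0$ can be a singularity of $F$ itself, and an irregular singular point of the equation. The following lemma shows that the decaying solutions nevertheless vary smoothly, provided the template is held fixed.

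**Lemma 1 (Stability of the decaying solutions).** *Let $a\in\mathbb C^A$ be regular. There are constants $\delta_0,C>0$ and a neighborhood $\mathcal U$ of $a$, consisting of regular vectors, such that:*

(i) *$\mathcal V_{\delta_0}(b)$ has constant dimension and a basis depending holomorphically on $b\in\mathcal U$;*

(ii) *$\mathcal V_\delta(b)=\mathcal V_{\delta_0}(b)$ whenever $b\in\mathcal U$ and $C|b-a|^{1/r}<\delta\le\delta_0$;*

(iii) *if $M_ay=0$ and $y,y',\dots,y^{(r)}$ tend to zero at infinity, then the initial vector of $y$ lies in $\mathcal V_{\delta_0}(a)$.*

The results of this subsection are conditional on $\omega$. For each problem they hold for all but finitely many $\omega\in(-1,1)$, and hence almost surely.

**Theorem 2 (Monte Carlo rate).** *Under Assumption 1 there is a complex polynomial $\pi$ such that $K(T)=\operatorname{Re}\{\pi(T)e^{-\zeta T}\}$ satisfies*
$$
\mathbb E_q[YK(T)]=\mathbb E_q[Y],\qquad \mathbb E_q[Y^2K(T)^2]<\infty,
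$$
*and the output of Algorithm 1 satisfies*
$$
\hat I=\frac1S\sum_{s=1}^SY_sK(T_s)+O_p(S^{-1}). \tag{6}
$$
*Moreover, $\hat I=S^{-1}\sum_sY_s\hat K(T_s)$ with probability tending to one, and*
$$
\frac1S\sum_{s=1}^SY_s^2\{\hat K(T_s)-K(T_s)\}^2=O_p(S^{-1}). \tag{7}
$$

Thus each problem admits a correction of the weights that is exactly unbiased and has finite variance. The algorithm learns one at no first-order cost.

**Corollary 1 (Importance sampling).** *Let $p$ and $h$ be holonomic with $\mathbb E_p[h^2]<\infty$. Let $q$ be any proposal such that $w\le Ce^T$ for a constant $C$ and a semialgebraic $T\ge0$. Then, for some $\sigma^2<\infty$,*
$$
\sqrt S(\hat\mu-\mu)\xrightarrow{d}\mathrm N(0,\sigma^2),\qquad \hat\sigma^2\xrightarrow{p}\sigma^2 .
$$
*The interval $\hat\mu\pm\big(z_{1-\alpha/2}\,\hat\sigma S^{-1/2}+S^{-3/4}\big)$ has limiting coverage $1-\alpha$ if $\sigma>0$, and limiting coverage one if $\sigma=0$.*

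*One may take $T=w$ if $w$ is semialgebraic, and $T=(\log w)_+$ if $\log w$ is semialgebraic. In these cases the estimate and the interval use only the pairs $(w_s,h_s)$.*

The fitted equation also contains the tail index, the quantity for which Yao and Tikhonov use score information.

**Corollary 2 (Tail index).** *Suppose $p$ is holonomic, $\log w$ is semialgebraic, and the weights have tail index $k\in(0,1)$. The estimator $\hat k$ of Section A.4 uses only $w_1,\dots,w_S$, and $\sqrt S(\hat k-k)$ has a centered normal limit.*

### 3.2. Finite-sample guarantees

Theorem 2 concerns a fixed problem. We next show that the rate is not an artifact of consistent model selection.

Let $\mathcal F_{n,B}$ consist of the functions that are holomorphic and bounded by $B$ on $\operatorname{Re}t>-1/B$, are real on the real axis, and satisfy an equation (3) with
$$
1\le r\le n,\qquad \deg P_j\le n,\qquad \|P_r\|=1,\qquad \|P_j\|\le B .
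$$
Here $B\ge1$, and $\|\cdot\|$ is the Euclidean norm of the coefficients. By Montel's theorem this class is compact under locally uniform convergence. No lower bound is placed on individual coefficients or on the distances between singularities. Write $\|G\|_*$ for the root mean square of $G$ on the circle $|t-1|=1/2$.

**Theorem 3 (Uniform rate and coverage).** *There is a constant $C=C(n,B)$ such that*
$$
|F_1(0)-F_2(0)|\le C\|F_1-F_2\|_*\qquad\text{for all }F_1,F_2\in\mathcal F_{n,B}. \tag{8}
$$
*Suppose $T\ge0$, $\mathbb E_q|Y|<\infty$, $\mathbb E_q[Y^2e^{-T}]\le B^2$, and $F$ extends to a member of $\mathcal F_{n,B}$. Then the following hold for every $S$.*

(i) *A minimizer $\tilde F$ of $\|G-\hat F\|_*$ over $G\in\mathcal F_{n,B}$ satisfies $\mathbb E(\tilde F(0)-I)^2\le4C^2B^2/S$.*

(ii) *The set $\{G(0):G\in\mathcal F_{n,B},\ \|G-\hat F\|_*\le B/\sqrt{\alpha S}\}$ contains $I$ with probability at least $1-\alpha$ and has diameter at most $2CB/\sqrt{\alpha S}$.*

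Neither procedure requires the value of $C$.

### 3.3. Smoothness and scores do not suffice

**Theorem 4.** *Fix $k\in(1/2,1)$. Let $q=\mathrm N(0,1)$, and let $p_0$ be the centered normal density with variance $1/(1-k)$. Let $\tilde\mu_S$ be any estimators of $\mu=\mathbb E_p[\theta]$ based on the draws and on the values of $p$ and all its derivatives at the draws. There is a fixed, smooth, log-concave density $p$, with $p_0/2\le p\le3p_0/2$, such that for every $\varepsilon>0$,*
$$
\limsup_{S\to\infty}\Pr\big(|\tilde\mu_S-\mu|\ge S^{-(1-k)-\varepsilon}\big)\ge\tfrac12 .
$$

Smoothness and score information alone therefore cannot improve the exponent. Corollary 1 improves it to $1/2$ without evaluating any score.

## 4. Examples

In each example, $h$ may be any holonomic function with $\mathbb E_p[h^2]<\infty$.

*Gaussian targets and proposals.* For any two nondegenerate Gaussians, $\log w$ is quadratic, so Corollary 1 applies using only $(w_s,h_s)$. Alternatively, let $T$ be half the squared Mahalanobis distance under $q$. In the scale family of Yao and Tikhonov, with $q=\mathrm N(0,I_d)$ and $p=\mathrm N(0,(1-k)^{-1}I_d)$, taking $Y=w$ then gives
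$$
F(t)=\Big(1+\frac t{1-k}\Big)^{-d/2},\qquad (1-k+t)F'(t)+\frac d2F(t)=0 .
$$
At $k=0.9$ the error exponent improves from $0.1$ to $0.5$.

For a general Gaussian pair and polynomial $h$, the same stratifier gives $F=\Pi\,\Delta^{-m}e^{N/\Delta}$. Here $\Delta(t)=\det(\Sigma_p^{-1}+t\Sigma_q^{-1})$, the exponent $m$ is a half-integer, and $\Pi,N$ are polynomials. Logarithmic differentiation gives a first-order equation with leading coefficient $\Pi\Delta^2$, and both of its coefficients are linear in $\Pi$. Theorem 3 therefore covers any compact family of nondegenerate Gaussian pairs, with polynomials $h$ of bounded degree and coefficients.

*Student-$t$ targets.* For two Student-$t$ densities with rational degrees of freedom, $w$ is semialgebraic. For a Student-$t$ target and a Gaussian proposal, the Mahalanobis stratifier applies, although $\mathbb E_q[w^{1+\varepsilon}]=\infty$ for every $\varepsilon>0$.

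Take a standard Cauchy target and a standard normal proposal. With probability tending to one, all draws lie in $|\theta|\le\sqrt{2\log S}$. A region of target mass of order $(\log S)^{-1/2}$ is thus never visited, yet our error is $O_p(S^{-1/2})$. For $Y=w$ we have $F(t)=e^{t/2}\operatorname{erfc}(\sqrt{t/2})$, which is singular at the point we need.

*Cross-validation and variational inference.* Posteriors of normal hierarchical models, with normal, gamma, inverse-gamma or half-Cauchy priors, are holonomic in the locations $\beta$ and scales $\sigma_j$. To leave out a normal observation $y_i$ with semialgebraic mean $\eta_i$ and scale $\sigma$, take
$$
T=\sigma+\frac{(y_i-\eta_i)^2}{2\sigma^2}.
$$
For a Gaussian variational approximation in $(\beta,\log\sigma)$, we have $\log w\le C(1+|\beta|^2+\sum_j\log^2\sigma_j)$. We may then take $T=|\beta|^4+\sum_j(\sigma_j+1/\sigma_j)$.

*Marginal likelihood.* Let $p$ be a normalized prior, $L>0$ the likelihood and $q=pL$. Then $w=1/L$, and $1/\mathbb E_q[w]$ is the marginal likelihood. Plain averaging gives the harmonic mean estimator, whose slow stable convergence is analyzed by Wolpert and Schmidler (2012).

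If $p$ is holonomic and $\log L$ is semialgebraic, Theorem 2 gives an asymptotically normal estimate at rate $S^{-1/2}$ from the same input: the likelihood values at posterior draws. This includes regression with a ReLU network, Gaussian priors and Gaussian noise of known variance.

## 5. Discussion

### 5.1. Relation to other methods

*Models for the weights.* The proposal to model the whole one-dimensional integrand (2) is due to Yao and Tikhonov (2026). Their score matching for a generalized Pareto tail amounts to fitting one particular first-order differential equation to the weight density. That observation was our starting point. We let the data choose the equation, and Theorem 1 guarantees that some choice is exact.

López Ríos and Conduit (2019) regress on a tail expansion whose exponents are known in advance. The rate $S^{-1/2}$ is also classical when a regular parametric family for the weights is supplied. To our knowledge, Theorem 2 is the first guarantee of this rate for a general class of infinite-variance problems when no such family is supplied.

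*Holonomic methods.* Holonomic gradient methods (Nakayama et al., 2011), integration algorithms (Oaku, 2013) and algebraic Stein operators (Azmoodeh et al., 2023) derive equations symbolically from a known model. Fitting an equation to series coefficients is the method of differential approximants (Guttmann and Joyce, 1972). Batenkov (2009) recovers piecewise D-finite functions from moments, and Irwin et al. (2026) fit holonomic operators to numerical data, including independent draws.

The fitting step of Algorithm 1 belongs to this line of work. Our contributions are its use to remove infinite variance, the stable extrapolation to a singular endpoint, and the statistical guarantees.

### 5.2. Limitations and future work

First, the results are theoretical, and we have not tested Algorithm 1 numerically. Its thresholds were chosen to make the proof simple. The order of the equation can grow quickly with the dimension and complexity of the model. The asymptotic variance, and the sample size at which selection succeeds, may be very large. We do not claim to remove the dependence on the target–proposal divergence described by Chatterjee and Diaconis (2018).

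Second, no estimator attains the rate uniformly over all problems in Corollary 1, as Section A.6 shows. Some restriction like that of Theorem 3 is necessary. The constant in that theorem is not explicit.

Third, some common targets fall outside the assumptions, including logistic regression with a Gaussian prior. A safeguard is to replace $\hat I$ by the sample mean $\bar Y$ whenever they differ by more than $1/\log\log S$. The result is consistent for every integrable $Y$. It retains (6) under Assumption 1 if $\mathbb E_q[|Y|\log\log(e+|Y|)]<\infty$, because truncation at $S^{1/4}$ then gives $\bar Y-I=o_p(1/\log\log S)$.

Finally, we have not minimized the asymptotic variance. Using more rows of $H_{A,N}$, with an optimal weighting, is a natural next step.

## References

Azmoodeh, E., Gasbarra, D., and Gaunt, R. E. (2023). On algebraic Stein operators for Gaussian polynomials. *Bernoulli*, 29. arXiv:1912.04605.

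Batenkov, D. (2009). Moment inversion problem for piecewise D-finite functions. *Inverse Problems*, 25:105001.

Bernstein, I. N. (1972). The analytic continuation of generalized functions with respect to a parameter. *Functional Analysis and Its Applications*, 6:273–285.

Block, A. and Shetty, A. (2026). Partition function estimation under bounded $f$-divergence. arXiv:2602.23535.

Bochnak, J., Coste, M., and Roy, M.-F. (1998). *Real Algebraic Geometry*. Springer.

Chatterjee, S. and Diaconis, P. (2018). The sample size required in importance sampling. *Annals of Applied Probability*, 28:1099–1135.

Coppel, W. A. (1978). *Dichotomies in Stability Theory*. Springer.

Devroye, L., Lerasle, M., Lugosi, G., and Oliveira, R. I. (2016). Sub-Gaussian mean estimators. *Annals of Statistics*, 44:2695–2725.

Françoise, J.-P. and Yomdin, Y. (1997). Bernstein inequalities and applications to analytic geometry and differential equations. *Journal of Functional Analysis*, 146:185–205.

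Guttmann, A. J. and Joyce, G. S. (1972). On a new method of series analysis in lattice statistics. *Journal of Physics A*, 5:L81–L84.

Hörmander, L. (1990). *An Introduction to Complex Analysis in Several Variables*, 3rd edition. North-Holland.

Ionides, E. L. (2008). Truncated importance sampling. *Journal of Computational and Graphical Statistics*, 17:295–311.

Irwin, B., Mathiasen, A., and Etminan, T. (2026). Vitrify Exact Learning: exact differential equations, changes of variable and closed forms from numerical data. arXiv:2611.30886.

Lipshitz, L. (1988). The diagonal of a D-finite power series is D-finite. *Journal of Algebra*, 113:373–378.

López Ríos, P. and Conduit, G. J. (2019). Tail-regression estimator for heavy-tailed distributions of known tail indices and its application to continuum quantum Monte Carlo data. *Physical Review E*, 99:063312.

Nakayama, H., Nishiyama, K., Noro, M., Ohara, K., Sei, T., Takayama, N., and Takemura, A. (2011). Holonomic gradient descent and its application to the Fisher–Bingham integral. *Advances in Applied Mathematics*, 47:639–658.

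Oaku, T. (2013). Algorithms for integrals of holonomic functions over domains defined by polynomial inequalities. *Journal of Symbolic Computation*, 50:1–27.

Orenstein, P. (2022). Robust importance sampling with adaptive winsorization. *Bernoulli*, 28:2862–2873.

Peng, L. (2001). Estimating the mean of a heavy tailed distribution. *Statistics & Probability Letters*, 52:255–264.

Romano, J. P. and Wolf, M. (1999). Subsampling inference for the mean in the heavy-tailed case. *Metrika*, 50:55–69.

Vehtari, A., Simpson, D., Gelman, A., Yao, Y., and Gabry, J. (2024). Pareto smoothed importance sampling. *Journal of Machine Learning Research*, 25(72):1–58.

Wegschaider, K. (1997). *Computer Generated Proofs of Binomial Multi-Sum Identities*. Diploma thesis, Johannes Kepler University Linz.

Widder, D. V. (1941). *The Laplace Transform*. Princeton University Press.

Wolpert, R. L. and Schmidler, S. C. (2012). $\alpha$-stable limit laws for harmonic mean estimators of marginal likelihoods. *Statistica Sinica*, 22:1233–1251.

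Yao, Y. and Tikhonov, S. (2026). Post-stratified importance sampling. arXiv:2611.05238.

# Appendix

## A. Proofs

*Overview.* Theorem 1 combines Bernstein's complex powers with the dimension count of Lipshitz (1988) and the monomial multiplier of Wegschaider (1997). Lemma 1 compares $M_a$ with a product of first-order operators and applies the perturbation method for exponential dichotomies (Coppel, 1978). Theorem 2 follows by showing that the algorithm eventually evaluates one fixed smooth function of finitely many sample means. Theorem 3 uses the ideal generated by Taylor coefficients, as in Françoise and Yomdin (1997). Theorem 4 is a random-sign lower bound. Constants $C$ may change from line to line.

### A.1. Theorem 1

Call $f\in\mathcal A$ *moderate* if $Rf$ is integrable for some nonzero $R\in\mathbb R(\theta)$. Moderate functions form a vector space over $\mathbb R(\theta)$, because $R_1R_2/(1+R_1^2+R_2^2)$ is bounded in modulus by both $|R_1|$ and $|R_2|$. They are also stable under multiplication by semialgebraic functions, since a root of $z^n+\sum_{j<n}b_jz^j$ is bounded by the rational function $1+\sum_j(1+b_j^2)$.

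**Lemma 2.** *The partial derivatives of a moderate holonomic function are moderate.*

*Proof.* Derivatives of holonomic functions are holonomic, so it suffices to treat $\partial_if$. Since $R\,\partial_if=\partial_i(Rf)-(\partial_iR)f$, we may assume that $f$ is integrable. For some $n\ge2$ there is a relation
$$
\partial_i^nf=\sum_{j<n}b_j\,\partial_i^jf,\qquad b_j\in\mathbb R(\theta).
$$
Choose a nonzero polynomial $P$ such that $f$ is smooth on $\{P\ne0\}$ and every $Pb_j$ is a polynomial. Given $\varepsilon>0$, put $\rho=cP^2(1+|\theta|^2)^{-m}$. For $m$ large and $c>0$ small, $\rho\le1$, the function $\rho$ is $\frac12$-Lipschitz, and $\rho|b_j|\le\varepsilon$.

Restrict to a line parallel to the $i$th axis. For a point $x$ of the line with $\rho(x)>0$, let
$$
J_x=[x-\rho(x),x+\rho(x)],\qquad u_j(x)=\rho(x)^j\int_{J_x}|f^{(j)}| .
$$
On $J_x$ we have $\rho\ge\rho(x)/2$. Thus $f$ is smooth there, and the relation gives $u_n\le2\varepsilon\sum_{j<n}u_j$. The $L^1$ interpolation inequality on an interval gives $u_j\le C_n(u_0+u_n)$ for $j\le n$. With $\varepsilon=1/(4nC_n)$ we obtain $u_n\le u_0$, and so $u_1\le2C_nu_0$.

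Integrate this inequality in $x$. Since $\rho\le1$, we have $\int u_0\le2\int|f|$. If $|x-y|\le\rho(y)/2$, then $\rho(x)\ge\frac34\rho(y)$ and $y\in J_x$. Hence $\int u_1\ge\frac34\int\rho^2|f'|$. Integrating over all such lines shows that $\rho^2\partial_if$ is integrable. ∎

*Proof of Theorem 1.* We may assume $g\ne0$.

**Step 1: a finite-dimensional space.** Let $V$ be the span over $\mathbb R(\theta)$ of all $T^j\partial^\alpha g$. By Section 1.1 it is finite-dimensional. It is stable under each $\partial_i$ and under multiplication by $T$ and $\partial_iT$. Its elements are moderate by Lemma 2.

Take a basis $v_1=g,v_2,\dots,v_n$. Choose a nonzero polynomial $P$ and an integer $m>\deg P$ with the following properties, where $\chi=P^2(1+|\theta|^2)^{-m}$:

- $T$ and all $v_u$ are smooth on $U=\{P\ne0\}$;
- the coordinates of $\partial_iv_u$, $Tv_u$ and $(\partial_iT)v_u$ in the basis lie in $P^{-1}\mathbb R[\theta]$;
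- every $\chi v_u$ is integrable.

For the last property, include in $P$ the numerators of the rational functions that witness moderateness, and take $m$ large. Both $\chi$ and $\nabla\chi$ are bounded.

**Step 2: an equation free of $\theta$.** Put $G=ge^{-tT}\chi^\lambda$ and $Q=P(1+|\theta|^2)$. Induction on the number of derivatives shows that, for $j+|\alpha|\le N$,
$$
\partial_t^j\partial_\theta^\alpha G=Q^{-N}\sum_{u=1}^n\pi_{j\alpha u}(t,\lambda,\theta)\,v_u\,e^{-tT}\chi^\lambda\qquad\text{on }U, \tag{9}
$$
where the $\pi_{j\alpha u}$ are polynomials of degree at most $CN$ in $\theta$.

The vectors $(\pi_{j\alpha u})_{u\le n}$ lie in a space of dimension $O(N^d)$ over $\mathbb R(t,\lambda)$. There are $\binom{N+d+1}{d+1}$ of them, so they are linearly dependent for large $N$. Clearing denominators gives
$$
\sum_{|\alpha|\le N}\partial_\theta^\alpha L_\alpha G=0\qquad\text{on }U, \tag{10}
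$$
where the $L_\alpha$ are differential operators in $t$ with coefficients in $\mathbb R[t,\lambda]$, not all zero.

**Step 3: integration by parts.** We have $\chi\le P^2$ and $\chi\le C/(1+|\theta|^2)$. Hence any polynomial in $\theta$ divided by a power of $Q$ is $O(\chi^{-M})$ for some $M$. By (9), for real $t>0$ and all large real $\lambda$, the functions
$$
\chi^{-1}\theta^\gamma\,\partial_t^j\partial_\theta^\alpha G,\qquad |\gamma|\le N,\quad j+|\alpha|\le N,
$$
are integrable.

If $f$ is smooth on $U$ and both $f/\chi$ and $\partial_if$ are integrable, then $\int_U\partial_if=0$. To see this, take a smooth $\psi$ equal to zero on $[0,1]$ and to one on $[2,\infty)$. The cutoff $\psi(\chi/\varepsilon)$ has compact support in $U$, and its gradient is at most $C\chi^{-1}\mathbf 1\{\chi\le2\varepsilon\}$. Integrate by parts against it and let $\varepsilon\to0$.

Choose $\beta$ with $L_\beta\ne0$ and $|\beta|$ minimal. Multiply (10) by $\theta^\beta$ and integrate by parts. For every other $\alpha$ with $L_\alpha\ne0$ we have $\partial^\alpha\theta^\beta=0$. Therefore
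$$
L_\beta F_\lambda=0,\qquad F_\lambda(t)=\int g\,e^{-tT}\chi^\lambda\,d\theta .
$$

**Step 4: removing $\lambda$.** The function $F_\lambda(t)$ is jointly holomorphic for $\operatorname{Re}t>0$ and $\operatorname{Re}\lambda>0$, so the equation holds throughout that region. Divide $L_\beta$ by the largest power of $\lambda$ that divides all its coefficients. Its value at $\lambda=0$ is then a nonzero operator.

As $\lambda\downarrow0$, dominated convergence gives $F_\lambda\to F$ uniformly on $\operatorname{Re}t>0$. All derivatives therefore converge locally uniformly, and passing to the limit gives (3). ∎

### A.2. Lemma 1

*Proof.* Regularity is an open condition. Indeed, the roots in (4) vary continuously with the coefficients. Also, $e^{\nu_rx}$ times the leading coefficient of $M_a$ is a polynomial in $e^{-x}$ with no zero on the compact interval $[0,1]$.

**Step 1: approximate factorization.** Define
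$$
D_j=e^{-\kappa_jx}\partial_x-\xi_j,\qquad D=D_r\cdots D_1,\qquad a_\circ=a_{\nu_r,r}.
$$
Write $D_j\cdots D_1=\sum_{m\le j}\beta_{jm}(x)e^{-\nu_mx}\partial_x^m$. Then $\beta_{jj}=1$ and, with out-of-range terms omitted,
$$
\beta_{j+1,m}=e^{-(\kappa_{j+1}-\kappa_m)x}\beta_{j,m-1}-\xi_{j+1}\beta_{jm}+e^{-\kappa_{j+1}x}(\beta_{jm}'-\nu_m\beta_{jm}).
$$
Because the $\kappa_j$ are nondecreasing, each $\beta_{jm}$ is a constant plus finitely many decaying exponentials. The last term tends to zero, since either $\kappa_{j+1}>0$ or $\nu_m=0$.

Dropping that term gives the recursion for a commutative product. Hence $\beta_{rm}$ has the same limit at infinity as
$$
\sum_{E\subset\{1,\dots,r\},\ |E|=m}\exp\Big\{\Big(\nu_m-\sum_{j\in E}\kappa_j\Big)x\Big\}\prod_{j\notin E}(-\xi_j).
$$
If $m$ lies in the range $[j_1,j_2]$ of an edge, the surviving sets are those with $\{1,\dots,j_1\}\subset E\subset\{1,\dots,j_2\}$. Setting $z=0$ in (4) on the later edges gives $a_\circ\prod_{j>j_2}(-\xi_j)=a_{\nu_{j_2},j_2}$. Applying (4) on the present edge then gives $a_\circ\beta_{rm}(\infty)=a_{\nu_m,m}$.

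Since $l\ge\nu_j$ on $A$, it follows that for some $\gamma>0$,
$$
M_a=a_\circ D+\sum_{m=0}^r\varepsilon_m(x)e^{-\nu_mx}\partial_x^m,\qquad \varepsilon_m(x)=O(e^{-\gamma x}). \tag{11}
$$

**Step 2: inverting the product.** Fix $\delta>0$ such that $\operatorname{Re}\xi_j\ne-\delta$ whenever $\kappa_j=0$. Call $j$ *stable* if
$$
\kappa_j>0\ \text{ and }\ \operatorname{Re}\xi_j<0,\qquad\text{or}\qquad\kappa_j=0\ \text{ and }\ \operatorname{Re}\xi_j<-\delta .
$$
Let $s(a,\delta)$ be the number of stable indices.

Let $\mathcal C$ be the Banach space of continuous functions on $[R,\infty)$ with finite norm $\sup e^{\delta x}|f(x)|$. Let $\mathcal B$ be the Banach space of $C^r$ functions with finite norm $\max_{0\le m\le r}\|e^{-\nu_mx}y^{(m)}\|_{\mathcal C}$. The matrix $(\beta_{jm})$ is bounded and triangular with unit diagonal. The norm of $\mathcal B$ is therefore equivalent to $\max_{0\le j\le r}\|D_j\cdots D_1y\|_{\mathcal C}$, with constants independent of $R\ge0$.

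Put $\tau_j(x)=\int_0^xe^{\kappa_ju}\,du$. The kernel of $D_j$ is spanned by $e^{\xi_j\tau_j}$, which lies in $\mathcal C$ exactly when $j$ is stable. A right inverse of $D_j$ is
$$
\Gamma_jf(x)=\int_{x_j}^xe^{\xi_j(\tau_j(x)-\tau_j(u))}f(u)\,d\tau_j(u),
$$
where $x_j=R$ if $j$ is stable and $x_j=\infty$ otherwise.

There is $c_0>0$ such that, for all large $R$ and on the range of integration,
$$
\operatorname{Re}\xi_j\,(\tau_j(x)-\tau_j(u))+\delta(x-u)\le-c_0|\tau_j(x)-\tau_j(u)| .
$$
For $\kappa_j=0$ this is immediate. For $\kappa_j>0$ it follows from $|x-u|\le e^{-\kappa_jR}|\tau_j(x)-\tau_j(u)|$. Thus $\|\Gamma_j\|_{\mathcal C\to\mathcal C}\le1/c_0$.

Consequently $\Gamma=\Gamma_1\cdots\Gamma_r:\mathcal C\to\mathcal B$ is a right inverse of $D$, bounded uniformly for large $R$. Solving $Dy=0$ one factor at a time gives one free constant for each stable index. The kernel of $D$ in $\mathcal B$ therefore has dimension $s(a,\delta)$.

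**Step 3: perturbation.** Write $M_b=a_\circ(D+E_b)$. The operator $E_b$ is affine in $b$. By (11) and the inequality $l\ge\nu_j$ on $A$,
$$
\|E_b\|_{\mathcal B\to\mathcal C}\le C(e^{-\gamma R}+|b-a|),
$$
with $C$ independent of $R$. Fix $R$ large and take $b$ near $a$, so that $\|\Gamma E_b\|\le1/2$. Since $D+E_b=D(1+\Gamma E_b)$, the kernels in $\mathcal B$ satisfy
$$
\ker M_b=(1+\Gamma E_b)^{-1}\ker D .
$$
This space has dimension $s(a,\delta)$ and a basis holomorphic in $b$. The equation is nonsingular on $[0,R]$, so continuing its solutions back to zero preserves both properties. In particular, for every regular $a$ and every $\delta$ admitted in Step 2,
$$
\dim\mathcal V_\delta(a)=s(a,\delta). \tag{12}
$$

**Step 4: the three claims.** Choose $\delta_0\in(0,\gamma)$ smaller than $|\operatorname{Re}\xi_j|$ for every $j$ with $\kappa_j=0$ and $\operatorname{Re}\xi_j<0$. At $\delta=\delta_0$, an index is stable exactly when $\operatorname{Re}\xi_j<0$. Step 3 proves (i).

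The polynomials in (4) have degree at most $r$ and nonzero leading coefficients. For $b$ near $a$, their roots therefore move by at most $C|b-a|^{1/r}$. Shrink the neighborhood so that roots with $\kappa_j>0$ keep the sign of their real parts, and stable roots with $\kappa_j=0$ keep real parts below $-\delta_0$. Under the condition in (ii), the remaining roots with $\kappa_j=0$ have real parts above $-\delta$.

Thus $s(b,\delta)=s(b,\delta_0)$. By (12) applied at $b$, the nested spaces $\mathcal V_{\delta_0}(b)\subset\mathcal V_\delta(b)$ have equal dimension. This proves (ii).

For (iii), take $\delta=\delta_0$ and let $y_j=D_j\cdots D_1y$. Every $y_j$ tends to zero, and (11) gives $y_r\in\mathcal C$. Suppose $y_j\in\mathcal C$. Then $y_{j-1}-\Gamma_jy_j$ is a multiple of $e^{\xi_j\tau_j}$ that tends to zero. Either it vanishes, or $\operatorname{Re}\xi_j<0$ and $j$ is stable. In both cases $y_{j-1}\in\mathcal C$. Downward induction gives $y\in\mathcal B$. ∎

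### A.3. Theorem 2

*Proof.* **Step 1: the population equation.** By Theorem 1, the functions $(t\partial_t)^jF$, $j\ge1$, are linearly dependent over $\mathbb C[t]$. Let $A^*$ be the first template for which the functions $t^l(-t\partial_t)^jF$, $(l,j)\in A^*$, are linearly dependent over $\mathbb C$.

Proper subsets of $A^*$ come earlier in the list and so give independent functions. The relation $a^0\in\mathbb C^{A^*}$ therefore has no zero coordinate. It is unique up to a scalar, since two independent relations could be combined to cancel a coordinate.

Under $t=\zeta e^{-x}$ we have $t^l(-t\partial_t)^jF=\zeta^le^{-lx}\phi^{(j)}$. So, for every $\omega$, the template $A^*$ is the first one that admits an equation for $\phi$, and its coefficients are $a^*_{lj}=\zeta^la^0_{lj}$.

The vector $a^*$ is regular for all but finitely many $\omega$. Its leading coefficient vanishes on $[0,\infty)$ only if the segment $(0,\zeta]$ meets a zero of the fixed polynomial $\sum_la^0_{lr}t^l$. Each zero excludes at most one $\omega$. By (4), the roots of $a^*$ are $\xi_j=\zeta^{-\kappa_j}\xi_j^0$, where the $\xi_j^0$ are those of $a^0$. When $\kappa_j>0$ we have $\xi_j^0\ne0$, so $\operatorname{Re}\xi_j=0$ for only finitely many $\omega$. Fix any other $\omega$.

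**Step 2: selection.** For complex $|x|\le1/4$ we have $\operatorname{Re}(\zeta e^{-x})\ge1/2$. Cauchy's estimate gives
$$
|f_n(T)|\le4^ne^{-T/2},\qquad \mathbb E|\hat c_n-c_n|^2\le\frac{16^n\,\mathbb E_q[Y^2e^{-T}]}{S}. \tag{13}
$$
The entry of $H_{A,N}(c)$ in row $n\in\{0,\dots,N-1\}$ and column $(l,j)$ is
$$
\sum_{m=0}^n\frac{(-l)^{n-m}}{(n-m)!}\,\frac{(m+j)!}{m!}\,c_{m+j}.
$$
For each fixed $A$ it follows that
$$
\|H_{A,N_S}(\hat c)-H_{A,N_S}(c)\|=O_p(5^{N_S}S^{-1/2})=o_p(S^{-1/4}). \tag{14}
$$

The kernels of $H_{A,N}(c)$ decrease with $N$. Since $\phi$ is analytic, they eventually equal $\{a:M_a\phi=0\}$. For each of the finitely many templates before $A^*$, the quantity $\min_{|a|=1}|H_{A,N}(c)a|$ is therefore eventually positive, and it is nondecreasing in $N$. For $A^*$ it is always zero. By (14), $\Pr(\hat A=A^*)\to1$.

Let $N^*$ be the least $N\ge1$ for which $H_{A^*,N}(c)$ has rank $|A^*|-1$. Singular values are Lipschitz functions of the matrix, so (14) also gives $\Pr(\hat N=N^*)\to1$.

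**Step 3: reduction to a smooth function.** On the event of correct selection, the rest of the algorithm uses only $\hat c_0,\dots,\hat c_J$, where $J=N^*+r-1$. From now on $c$ and $\hat c$ denote these finite vectors.

Zero is a simple eigenvalue of the Gram matrix of $H_{A^*,N^*}(c)$. For $c'$ near $c$, the lowest eigenspace of the corresponding Gram matrix is therefore spanned by a vector $a(c')$ that is real-analytic in $c'$, with $a(c)=a^*$.

Apply Lemma 1 at $a^*$. Let $\mathsf P(c')$ be the orthogonal projection onto $\mathcal V_{\delta_0}(a(c'))^\perp$, and define
$$
\Psi(c')=\operatorname{Re}\frac{\mathbf e^{\top}\mathsf P(c')\,(c'_0,\dots,c'_{r-1})^{\top}}{\mathbf e^{\top}\mathsf P(c')\,\mathbf e}.
$$
The denominator is positive because $\mathbf e\notin\mathcal V_{\delta_0}$. By part (i), $\Psi$ is real-analytic near $c$.

If $|c'-c|<S^{-1/4}$, then $|a(c')-a^*|^{1/r}=O(S^{-1/(4r)})=o(1/\log S)$. By part (ii), for all large $S$, steps 3–5 of the algorithm compute $\Psi(c')$ throughout this ball. The ball contains $\hat c$ with probability tending to one. Hence, with probability tending to one,
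$$
\hat I=\Psi(\hat c),\qquad \hat K(T)=\Psi'(\hat c)[f(T)], \tag{15}
$$
where $\Psi'$ is the real-linear derivative and $f=(f_0,\dots,f_J)$.

**Step 4: the value at the truth.** We have $|\arg\zeta|<\pi/4$, and $F$ is continuous at zero in the closed right half-plane. Thus $\phi(x)\to I$ uniformly on $|\operatorname{Im}x|<\pi/4$ as $\operatorname{Re}x\to\infty$. By Cauchy's estimate, $\phi-I$ and all its derivatives tend to zero on the real axis.

Also $M_{a^*}(\phi-I)=0$, because $M_{a^*}$ annihilates constants. Part (iii) of Lemma 1 gives $(c_0,\dots,c_{r-1})-I\mathbf e\in\mathcal V_{\delta_0}(a^*)$. Therefore $\Psi(c)=I$.

**Step 5: linearization.** Multiplying $c'$ by a positive scalar does not change the line spanned by $a(c')$. So $\Psi$ is locally homogeneous of degree one, and Euler's identity gives $\Psi'(c')[c']=\Psi(c')$.

Define $K(T)=\Psi'(c)[f(T)]$, which has the stated form. Then
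$$
\mathbb E_q[YK(T)]=\Psi'(c)[c]=I,
$$
and (13) gives $|K(T)|\le Ce^{-T/2}$, so the second moment is finite. Since $|\hat c-c|=O_p(S^{-1/2})$, Taylor's theorem gives
$$
\Psi(\hat c)=\Psi'(c)[\hat c]+O_p(S^{-1})=\frac1S\sum_sY_sK(T_s)+O_p(S^{-1}).
$$
This proves (6). Euler's identity at $\hat c$ and (15) give the exact representation of $\hat I$ through $\hat K$. Finally, $|\hat K(T)-K(T)|\le C|\hat c-c|e^{-T/2}$ on the same event, and the law of large numbers for $Y^2e^{-T}$ gives (7). ∎

### A.4. Corollaries 1 and 2

*Proof of Corollary 1.* Assumption 1 holds for both $Y=wh$ and $Y=w$, and $I_1=\mathbb E_q[w]>0$. Applying (6) twice gives
$$
\hat\mu-\mu=\frac1{SI_1}\sum_sw_s\{h_sK_h(T_s)-\mu K_1(T_s)\}+O_p(S^{-1}).
$$
The summands are independent and identically distributed, with mean zero and finite variance. The central limit theorem gives the normal limit. Equation (7) and the law of large numbers give consistency of $\hat\sigma^2$ in (5). If $\sigma>0$, coverage follows from Slutsky's theorem. If $\sigma=0$, the summands vanish almost surely and $\hat\mu-\mu=O_p(S^{-1})=o_p(S^{-3/4})$. ∎

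*Proof of Corollary 2.* Run Algorithm 1 with $Y=w$ and $T=(\log w)_+$, and put
$$
\Lambda_a(t)=\sum_la_{lr}(t/\zeta)^l,\qquad \tilde k=\frac{\max_s\log w_s}{\log S}.
$$
Find the zero of $\Lambda_{\hat a}$ nearest to $1-1/\tilde k$. Let $\hat t$ be the average, with multiplicity, of all zeros within $1/\log S$ of that zero. Set $\hat k=1/(1-\operatorname{Re}\hat t)$, or $\hat k=\tilde k$ if this is undefined.

The function $F$ is the Laplace transform of a positive measure, with abscissa of convergence $t_*=1-1/k<0$. Such a transform is singular at its abscissa of convergence (Widder, 1941, Chapter II, Section 5). In the variable $t$, the population equation has leading coefficient $(-t)^r\Lambda_{a^*}(t)$. Hence $\Lambda_{a^*}(t_*)=0$.

Under correct selection, $\Lambda_{\hat a}$ has the same degree as $\Lambda_{a^*}$, and its zeros converge at a polynomial rate in $S$. Regular variation gives $\tilde k\to k$ in probability. With probability tending to one, $\hat t$ is therefore the mean of exactly those zeros that converge to $t_*$.

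If $t_*$ has multiplicity $m$, this mean is
$$
\frac1{2\pi\mathrm i\,m}\oint t\,\frac{\Lambda_{\hat a}'(t)}{\Lambda_{\hat a}(t)}\,dt
$$
over a small fixed circle about $t_*$. It is a real-analytic function of $\hat c$ that equals $t_*$ at $c$. The delta method completes the proof. ∎

### A.5. Theorem 3

We use the following standard result.

**Fact 1** (Hörmander, 1990, Section 6.3). *Every ideal in the ring of holomorphic germs at a point of $\mathbb C^m$ is finitely generated. If holomorphic functions converge uniformly on a neighborhood of the point and their germs lie in the ideal, then so does the germ of the limit.*

*Proof of Theorem 3.* Suppose (8) fails. Then there are pairs in $\mathcal F_{n,B}$ with
$$
|F_{1,m}(0)-F_{2,m}(0)|>m\|F_{1,m}-F_{2,m}\|_* . \tag{16}
$$
Pass to a subsequence along which the two equations have fixed orders and convergent coefficients. The limiting leading polynomials have norm one, so they have finitely many zeros.

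Choose a point $t_0$ with $|t_0-1|<1/4$, and a path from $t_0$ that ends by running once counterclockwise around a circle centered at zero. Choose them to avoid those zeros, and so that the path and the enclosed disc lie in $\operatorname{Re}t>-1/B$. The initial values at $t_0$ are bounded by Cauchy's estimate, so we may assume that they converge too.

Collect the coefficients and initial values of both equations in a vector $b$, and write $b_m\to b_*$ for our sequence. For $b$ in a small polydisc $\mathcal U$ about $b_*$, let $\Delta(t,b)$ be the difference of the two solutions, continued along the path. It is locally holomorphic jointly in $(t,b)$. Let $d_j(b)$ be its Taylor coefficients at $t_0$, and let
$$
Z(b)=\frac1{2\pi\mathrm i}\int\Delta(t,b)\,\frac{dt}t,
$$
where the integral runs over the final circle. At $b=b_m$, the function $\Delta(\cdot,b_m)$ equals $F_{1,m}-F_{2,m}$. Cauchy's formula therefore gives $Z(b_m)=F_{1,m}(0)-F_{2,m}(0)$.

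The germs of all the $d_j$ at $b_*$ generate an ideal. By Fact 1, it is generated by $d_0,\dots,d_J$ for some $J$. Also by Fact 1, the functions on $\mathcal U$ whose germs lie in this ideal form a closed subspace $\mathcal I$ of the Fréchet space of holomorphic functions on $\mathcal U$.

Let $\mathcal L$ be a continuous linear functional that vanishes on $\mathcal I$. The function $t\mapsto\mathcal L(\Delta(t,\cdot))$ is holomorphic along the path, and its Taylor coefficients at $t_0$ are $\mathcal L(d_j)=0$. It thus vanishes along the whole path, so $\mathcal L(Z)=0$. By the Hahn–Banach theorem, $Z\in\mathcal I$.

Consequently $|Z(b)|\le C\max_{j\le J}|d_j(b)|$ near $b_*$. Cauchy's formula on $|t-1|=1/2$ gives $|d_j(b_m)|\le C_j\|F_{1,m}-F_{2,m}\|_*$. These two bounds contradict (16), which proves (8).

On the circle $|t-1|=1/2$ we have $\operatorname{Re}t\ge1/2$, so $\mathbb E\|\hat F-F\|_*^2\le B^2/S$. Part (i) follows from (8) and $\|\tilde F-F\|_*\le2\|\hat F-F\|_*$. In part (ii), Markov's inequality gives the coverage and (8) gives the diameter. ∎

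### A.6. Theorem 4

*Proof.* Let $\psi(x)=\varepsilon_0\exp\{-1/(x(1-x))\}$ on $(0,1)$, and zero elsewhere. For a sequence of signs $\eta=(\eta_j)_{j\ge1}$, put
$$
u_j(\theta)=\psi(\theta-j)-\psi(-\theta-j),\qquad p_\eta=p_0\Big(1+\sum_{j\ge1}\eta_ju_j\Big).
$$
The $u_j$ are odd and are nonzero on disjoint sets, so $p_\eta$ is smooth and integrates to one. For small $\varepsilon_0$ it lies between $p_0/2$ and $3p_0/2$, and
$$
(\log p_\eta)''=-(1-k)+O(\varepsilon_0)<0 .
$$
Its mean is $\sum_j\eta_jm_j$, where
$$
m_j=\int\theta\,u_j(\theta)p_0(\theta)\,d\theta\ge c\,e^{-(1-k)(j+1)^2/2}.
$$

Take $S_j=\lfloor e^{j^2/2}\rfloor$, so that $m_j\ge S_j^{-(1-k)-o(1)}$. Since $\Pr_q(|\theta|\ge j)\le e^{-j^2/2}/j$, all $S_j$ draws lie in $(-j,j)$ with probability at least $1-1/j$. On this event, flipping $\eta_j$ changes none of the observations but changes $\mu$ by $2m_j$. For independent fair signs,
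$$
\mathbb E_\eta\Pr\big(|\tilde\mu_{S_j}-\mu|\ge m_j\mid\eta\big)\ge\tfrac12(1-1/j).
$$
By the reverse Fatou lemma, the expectation of the upper limit of these conditional probabilities is at least $1/2$. Some fixed $\eta$ therefore has upper limit at least $1/2$, which proves the theorem. ∎

Each of the two densities $p_0(1\pm u_j)$ is holonomic and satisfies the assumptions of Corollary 1 with $T=\theta^2/2$. Comparing them at sample size $S_j$ as above shows that no estimator attains the rate $S^{-1/2}$ uniformly over that class.
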